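\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,linesnumbered,noend]{algorithm2e}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\ALG}{\mathrm{ALG}}
\newcommand{\BLIND}{\mathrm{BLIND}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vol}{vol}

\title{Active Learning from Forecasts:\\ Blind Sampling Competes with Clairvoyance at Every Noise Level}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
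We study active learning when each unlabeled sample must be paid for before it is seen and no label arrives until collection ends, as in a wireless body area network (WBAN). The sampler has only a forecast of the next sample. The existing guarantee for this problem has an error floor at the forecast noise level and does not bound the number of samples. We show that the floor is not inherent. For Lipschitz classification on a stream of $T$ points in $\RR^d$, we give a one-pass sampler whose cost, counting both samples and excess errors, is within a factor $O(\min\{d,\log T\})$ of the minimax cost of a clairvoyant learner that sees the whole stream for free and queries labels adaptively. The factor does not depend on the noise level or on where the points lie. It holds for Gaussian forecasts with nested covariances, including any time-invariant Gauss--Markov source that is forecast from the collected samples alone. Similar bounds hold for diagonal covariances and for heavy-tailed errors. Some condition is necessary: by a Besicovitch construction, no blind learner has a bounded ratio for general Gaussian forecasts in the plane. For independent samples from an arbitrary family of laws, and a sample price of at least one error, the same sampler attains the best possible ratio up to a factor $O(d^2\log T)$.
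\end{abstract}

\section{Introduction}

Active learning saves labels by inspecting unlabeled samples and choosing the useful ones. Chiu et al.~\cite{Chiu} pointed out that health monitoring over a WBAN does not allow this. Reading a sample drains a sensor's battery, so the coordinator must decide before it sees the sample. Labels come from a clinician after collection, so they cannot guide the decision either. Chiu et al.\ proposed to select samples by their forecasts, and reported savings of over $90\%$ although the forecasts were quite noisy.

Their analysis does not explain these savings. It certifies that each sample lies within a radius $\delta$ of a collected one, where $\delta$ must be at least of order $\sigma\sqrt d$ for forecast errors $\cN(0,\sigma^2I)$. The resulting error bound does not vanish, and the number of collected samples is not bounded. The basic question is therefore open: \emph{how much is lost by having to choose samples without seeing them?}

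In this work, we show that under their noise model the loss is a constant factor in each fixed dimension, \emph{however large the noise is}. The reason is that noise also spreads out the data, and a clairvoyant learner must pay to learn on the spread-out data too. Whether this fully compensates for blindness depends on the geometry of the forecast errors rather than on their size.

\subsection{Related Work}

\textbf{Coresets for active learning.} Sener and Savarese~\cite{Sener} select samples without labels by covering a fully visible pool. Chiu et al.~\cite{Chiu} cover point forecasts instead, and shrink the radius to absorb the forecast error. Neither compares the trained model with the best one obtainable at the same cost. \emph{We prove such a comparison, against a learner that has none of the sampler's restrictions.}

\textbf{Cost-aware and nonparametric learning.} Our objective is the classification analogue of that of Cai and Kandasamy~\cite{Cai}, whose learner sees each input before deciding. They obtain arrival-dependent bounds, tight up to logarithms, for finitely many input types, and worst-case bounds for kernel classes. Singh~\cite{Singh} studies estimation at a single point when the input can be influenced only indirectly. Label feedback is known not to improve minimax rates for H\"older regression~\cite{Castro}, although it helps classification under margin conditions~\cite{Minsker}. Our error proxy is the usual bias--variance radius, called the spread function in~\cite{SHZ}. Costly observation of Gaussian time series has been studied for tracking the state~\cite{Dance}. \emph{Our focus is the price of not seeing the inputs.}

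\textbf{Facility location.} Sampling in proportion to the current error is Meyerson's idea~\cite{Meyerson}. Our benchmark adapts the radii and greedy selection of Mettu and Plaxton~\cite{MP}, whose sum approximates the facility location cost~\cite{BCIS}. Online facility location with predictions~\cite{Jiang} predicts the solution and still observes every demand. \emph{Here the demand itself is hidden, which requires a new amortization argument.}

\subsection{Summary of Contributions}

1) We give a sampler that is $O(\min\{d,\log T\})$-competitive with the clairvoyant learner whenever the forecasts satisfy a covering condition with an absolute constant (Theorem~\ref{thm:main}). No independence over time is assumed, and the forecasts may depend on the sampler's earlier decisions.

2) We verify the condition for nested Gaussian covariances with an absolute constant, and for heavy-tailed errors and diagonal covariances with constants independent of the noise level (Theorem~\ref{thm:regular}). This covers the model of~\cite{Chiu} and closed-loop Gauss--Markov sources (Corollary~\ref{cor}).

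3) For independent samples, we show that the sampler has a nearly optimal ratio with no condition on the forecasts (Theorem~\ref{thm:universal}). In contrast, uniform sampling and the rule of~\cite{Chiu} can lose a polynomial factor (Theorem~\ref{thm:baselines}). Every blind learner loses an unbounded factor for general Gaussian forecasts (Theorem~\ref{thm:besicovitch}).

\textbf{Roadmap.} Section~\ref{sec:model} states the problem and Section~\ref{sec:foundation} estimates the clairvoyant cost. Section~\ref{sec:alg} gives the sampler and its guarantees, and Section~\ref{sec:eval} gives the separations. \textbf{All proofs are in Appendix~\ref{app}.}

\section{Background and Formulation}\label{sec:model}

\subsection{Target Model}

A stream consists of $T\ge2$ samples $X_1,\dots,X_T\in\RR^d$. Each has a label $Y_t$ in a finite set $\mathcal Y$ with $|\mathcal Y|\ge2$, drawn from an unknown distribution $\eta(X_t)=(\eta_y(X_t))_{y\in\mathcal Y}$. A learner that acquires a set $S$ of labeled samples, at a price $c>0$ each, and returns a classifier $\hat y$ incurs the cost
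\begin{equation}\label{eq:cost}
c\,|S|+\sum_{t=1}^T\Big(\max_y\eta_y(X_t)-\eta_{\hat y(X_t)}(X_t)\Big).
\end{equation}
The sum is the \emph{excess error} over the Bayes classifier. Sets of samples are counted with multiplicity. We write $B(x,r)$ for the closed Euclidean ball and $B=B(0,1)$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

\subsection{Problem: Active Learning from Forecasts}

At epoch $t$, the sampler decides irrevocably whether to collect $X_t$. Its information $\cF_t$ consists of the samples already collected, its earlier coin tosses, and any side information received so far, such as readings of local sensors. It sees no label until the stream ends. We make the following \textbf{assumptions}:
\begin{enumerate}
\item The stream and the side information have an arbitrary joint law, independent of the sampler's coins. Given all of these, the labels are independent with $Y_t\sim\eta(X_t)$.
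\item Each $\eta_y$ is Lipschitz with a known constant, which we normalize to $1$ by rescaling.
\item At epoch $t$ the sampler knows the \emph{forecast} $\mu_t$, the conditional law of $X_t$ given $\cF_t$.
\end{enumerate}
The noise model of~\cite{Chiu}, read conditionally on the coordinator's information as in their analysis, is the case $\mu_t=\cN(\hat x_t,\sigma^2I)$.

\subsection{Benchmarks}

A \emph{clairvoyant learner} knows the realized stream $x=(x_1,\dots,x_T)$. It buys labels in any order and sees each label before choosing the next. Let $\OPT(x)$ be the infimum over such learners of the supremum over $\eta$ of the expectation of~\eqref{eq:cost}. This benchmark is specific to the stream and minimax only over $\eta$.

For independent samples $X_t\sim\mu_t$, $t\in I$, with no side information, we also consider \emph{blind learners}. Such a learner knows all the laws in advance and opens epochs adaptively, in any order. Opening $t$ costs $c$ and reveals $(X_t,Y_t)$ at once. Let $\BLIND(I)$ be the minimax expected cost of blind learners on $(X_t)_{t\in I}$. Every online sampler, combined with a training rule, is a blind learner.

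\section{Theoretical Foundation}\label{sec:foundation}

We first replace $\OPT$ by a geometric quantity. Let $\cD=\{\frac12,\frac14,\dots\}$. A \emph{threshold} is a positive function $m$ on $(0,1]$ with $4m(\rho)\le m(\rho/2)\le8m(\rho)$. For a finite measure $\nu$ on $\RR^d$, define
\[
R_{\nu,m}(x)=\min\big(\{1\}\cup\{\rho\in\cD:\nu(B(x,\rho))\ge m(\rho)\}\big),\qquad
\Psi(\nu,m)=\int R_{\nu,m}\,d\nu .
\]
For $\rho\in\cD$, we have $R_{\nu,m}(x)\le\rho$ if and only if $\nu(B(x,\rho))\ge m(\rho)$.

Accuracy $\rho$ on a ball of radius $\rho$ takes about $\rho^{-2}$ labels. These are available, and worth their price, when the ball holds at least $m_*(\rho)=\max\{\rho^{-2},c\rho^{-3}\}$ points of the stream. This suggests the quantity
\[
\Phi(x)=\Psi\Big(\sum_t\delta_{x_t},\,m_*\Big).
\]

\begin{theorem}\label{thm:opt}
There is $D=O(\min\{d,\log T\})$ such that every stream $x$ satisfies
\[
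\Phi(x)/(40D)\le\OPT(x)\le25\,\Phi(x).
\]
\end{theorem}

\emph{Remark:} If the stream takes values at mutual distance at least $1$, with multiplicities $T_k\ge c\ge1$, then $\Phi$ has order $c^{1/3}\sum_kT_k^{2/3}$. This is the rate found in~\cite{Cai} for discrete types.

\section{Algorithm Design}\label{sec:alg}

\subsection{Sampling by Expected Radius}

For a set $S$ of samples, let $h_S(x)$ be the least $\rho\in\cD$ such that $B(x,\rho)$ contains at least $\rho^{-2}$ points of $S$, or $1$ if there is none. Algorithm~\ref{alg} samples in proportion to the average of $h_S$ under the forecast. It needs neither $T$ nor any tuning parameter besides the price $c$.

\begin{algorithm}[h]
\caption{Expected-radius sampling}\label{alg}
$S\leftarrow\emptyset$\;
\For{$t=1,2,\dots,T$}{
$h_t\leftarrow h_S$ and $a_t\leftarrow\int h_t\,d\mu_t$\;
with probability $p_t=\min\{1,a_t/c\}$, collect $X_t$ and add it to $S$\;}
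label $S$, and let $\hat\eta(x)$ be the empirical label distribution in $B(x,h_S(x))$ (uniform if $h_S(x)=1$)\;
\Return $\hat y(x)\in\arg\max_y\hat\eta_y(x)$\;
\end{algorithm}

Let $\ALG$ be the expected cost of Algorithm~\ref{alg}. To match the benchmark $\E\,\OPT(X)$, we allow the worst $\eta$ to be chosen after the stream is realized.

\subsection{Complexity Analysis}

For $c\ge1$, no integration is needed. One simulates a point $X'\sim\mu_t$ and collects the real sample with probability $h_t(X')/c$. This takes one draw from the forecast and $O(|S|(d+\log|S|))$ operations per epoch.

\subsection{Performance Analysis}

A blind sampler wastes effort when $a_t$ is dominated by a poorly covered tail of $\mu_t$, because most samples it collects then land where coverage is already good. The following condition limits this waste. It says that if one set covers the bulks of many forecasts, then their tails can be covered jointly, at a coarser scale, by not many more points.

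\begin{definition}
A family $\cM$ of laws is \emph{$\kappa$-regular}, where $\kappa\ge1$, if there are functions $\gamma_{\mu,r}:\RR^d\to[0,\infty]$ for $\mu\in\cM$ and $r>0$, measurable in $(\mu,x)$ and satisfying $\int\gamma_{\mu,r}\,d\mu\le1$, with the following property. Let $Z\subset\RR^d$ and $\cM'\subset\cM$ be finite, with $\mu(Z+rB)\ge3/4$ for all $\mu\in\cM'$. Then for each $L\ge1$, the set $\bigcup_{\mu\in\cM'}\{\gamma_{\mu,r}\le L\}$ can be covered by at most $\kappa^2\sqrt L\,|Z|$ sets of diameter at most $\kappa Lr$.
\end{definition}

\begin{theorem}\label{thm:main}
If all forecasts belong to a $\kappa$-regular family, then for every $c>0$,
\[
\ALG\le O(\kappa)\,\E\,\Phi(X)\le O\big(\kappa\min\{d,\log T\}\big)\,\E\,\OPT(X).
\]
\end{theorem}

\begin{theorem}\label{thm:regular}
The following families are $\kappa$-regular. Covariances may be singular.
\begin{enumerate}
\item[(a)] All $\cN(x,\Sigma)$ with $x\in\RR^d$ and $\Sigma$ in a set totally ordered by the positive semidefinite order. Here $\kappa=660$ in every dimension.
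\item[(b)] For fixed $\tau\ge1$, all laws for which there are $x\in\RR^d$ and $s>0$ such that $\E\|X-x\|\le s$ and the density is at most $1/\vol((s/\tau)B)$. Here $\kappa=66\tau$.
\item[(c)] All $\cN(x,\Sigma)$ with $x\in\RR^d$ and $\Sigma$ in a set $\mathcal S$ closed under positive scaling, provided that the maximal operator $f\mapsto\sup_{\Sigma\in\mathcal S}|f|*\cN(0,\Sigma)$ is bounded on $L^p(\RR^d)$ for some $p<\infty$. Here $\kappa$ depends only on $d$, $p$ and the operator norm. The set of all diagonal covariances qualifies.
\end{enumerate}
\end{theorem}

Part (b) covers all translations, rotations and rescalings of any fixed error law with a bounded density and a finite mean. Part (c) covers independent sensors whose error variances change separately.

\begin{corollary}\label{cor}
We have $\ALG\le O(\min\{d,\log T\})\,\E\,\OPT(X)$ in each of the following cases.
\begin{enumerate}
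\item[(i)] $\mu_t=\cN(\hat x_t,\sigma_t^2I)$, for arbitrary $\cF_t$-measurable $\hat x_t$ and $\sigma_t\ge0$.
\item[(ii)] $X_t=AX_{t-1}+u_t+\xi_t$ with independent $\xi_t\sim\cN(0,Q)$ and no side information, where $A$, $Q$, $X_0$ and the sequence $(u_t)$ are arbitrary, deterministic and known.
\end{enumerate}
\end{corollary}

\emph{Remark 1:} In (ii), skipping samples degrades later forecasts. This error propagation was examined only experimentally in~\cite{Chiu}. The corollary needs no stability or mixing assumption.

\emph{Remark 2:} Suppose that a clairvoyant learner can always guarantee expected excess error $\mathcal E$ with $n$ labels. With $c=\mathcal E/n$, Algorithm~\ref{alg} then collects $O(\kappa Dn)$ samples and has excess error $O(\kappa D\mathcal E)$ in expectation. Theorem~\ref{thm:main} also holds if each $X_t$ is classified using only samples collected before epoch $t$, since the proof bounds the error at $X_t$ by $4h_t(X_t)$.

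Without regularity, clairvoyance can be a real advantage. For independent samples, Algorithm~\ref{alg} then does nearly as well as any blind learner can guarantee.

\begin{theorem}\label{thm:universal}
Let $c\ge1$ and let $X_1,\dots,X_T$ be independent with arbitrary laws. Then
\[
\ALG\le O(d\log T)\max_{I\subset\{1,\dots,T\}}\BLIND(I).
\]
Consequently, let $\cM$ be any family such that $\BLIND\le\Pi\cdot\E\,\OPT$ on all independent streams of length at most $T$ with laws in $\cM$. Then $\ALG\le O(\Pi\,d^2\log T)\,\E\,\OPT$ on all such streams.
\end{theorem}

\section{Performance Evaluation}\label{sec:eval}

We compare with other methods analytically, taking $c=1$. The first result shows that existing rules have no comparable guarantee, and that the forecasts cannot be arbitrary.

\begin{theorem}\label{thm:baselines}
For infinitely many $T$, the following hold in dimension one.
\begin{enumerate}
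\item[(a)] There is a stream with exact forecasts on which $\ALG=O(T^{2/3})$. On this stream, uniform sampling at any rate has worst-case cost $\Omega(T^{3/4})$, and so does \cite[Algorithm~1]{Chiu} with window size one, no initial samples, any radii and any weight bound. This holds for every training rule.
\item[(b)] There is an i.i.d.\ stream with $\E\,\OPT=O(T^{2/3})$ and $\BLIND=\Omega(T^{3/4})$.
\end{enumerate}
\end{theorem}

The second result shows that Gaussianity alone is not enough.

\begin{theorem}\label{thm:besicovitch}
For infinitely many $T$, there is a stream of independent Gaussian samples in $\RR^2$, with covariances of rank one, such that $\BLIND\ge(\log T)^{1/18}\,\E\,\OPT$.
\end{theorem}

\emph{Remark:} The forecasts lie on lines whose central parts overlap heavily while their tails stay apart. This is the property of Besicovitch sets used by Fefferman~\cite{Fefferman}. Thus in the plane the price of blindness is bounded for nested or axis-parallel error ellipses, and unbounded when the ellipses may rotate freely.

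\section{Conclusion}

For regular forecasts, a sampler that decides online, without labels and before seeing the samples, comes within a factor independent of the noise level of the best clairvoyant active learner. The result assumes calibrated forecasts and a known Lipschitz constant. Its benchmark is minimax over Lipschitz regression functions, so it does not capture gains from label feedback under margin conditions. We have not optimized constants or run experiments. We do not know whether the factor $\min\{d,\log T\}$ is necessary; it enters only through Theorem~\ref{thm:opt}.

\appendix
\section{Appendix}\label{app}

\subsection{Geometric Lemmas}

Fix a finite measure $\nu$ and a threshold $m$, and write $R=R_{\nu,m}$ and $\Psi=\Psi(\nu,m)$. The function $R$ takes finitely many values. The first lemma is the greedy selection of~\cite{MP}.

\begin{lemma}\label{lem:net}
There is a finite set $Z\subset\{R<1\}$ such that:
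\begin{enumerate}
\item[(a)] for each $x$ with $R(x)<1$, some $z\in Z$ has $R(z)\le R(x)$ and $\|x-z\|\le2R(x)$;
\item[(b)] $\sum_{z\in Z}m(R(z))\le\nu(\RR^d)$ and $\sum_{z\in Z}R(z)\,m(R(z))\le\Psi$.
\end{enumerate}
\end{lemma}

\begin{proof}
Process the values $\rho<1$ of $R$ in increasing order. At value $\rho$, keep adding points with $R=\rho$ that are at distance more than $2\rho$ from all points already chosen. The balls $B(z,R(z))$ are disjoint and have mass at least $m(R(z))$. Hence the process stops, and (a) and the first inequality of (b) hold.

If some $x\in B(z,R(z))$ had $R(x)\le R(z)/2$, then (a) would give a point $z'$ chosen before $z$ with $\|z-z'\|\le2R(z)$, which is impossible. So $R\ge R(z)$ on $B(z,R(z))$, and the second inequality follows.
\end{proof}

\begin{lemma}\label{lem:charge}
Let $(U_i,g_i)$ be finitely many random pairs in $\RR^d\times[0,1]$ such that the laws of the $U_i$ sum to at most $\nu$. Suppose that $\sum_i\Pr\{U_i\in A,\ g_i>\rho\}\le b\,m(\rho)$ for every $\rho\in\cD$ and every ball $A$ of radius $\rho/2$. Then $\E\sum_ig_i\le(4+b/2)\Psi$.
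\end{lemma}

\begin{proof}
We have $g_i\le\sum_{\rho\in\cD}\rho\,\one\{g_i>\rho\}$. The terms with $\rho<4R(U_i)$ sum to at most $4R(U_i)$, so they contribute at most $4\Psi$ in all. If $\rho\ge4R(U_i)$, Lemma~\ref{lem:net} gives $z\in Z$ with $4R(z)\le\rho$ and $U_i\in B(z,\rho/2)$. Since $\rho\,m(\rho)$ at least halves when $\rho$ doubles, these terms contribute at most
\[
\sum_{z\in Z}\ \sum_{\rho\ge4R(z)}b\rho\,m(\rho)\le\frac b2\sum_{z\in Z}R(z)\,m(R(z))\le\frac b2\Psi.\qedhere
\]
\end{proof}

Given sets $A_j$ and numbers $\delta_j\in(0,\frac14]$, put $A_j^+=\{x:\dist(x,A_j)<\delta_j\}$. A finite system $(A_j,\delta_j)$ is \emph{separated} if the sets $A_j^+$ are pairwise disjoint.

\begin{lemma}\label{lem:sep}
Let $D=32d$. There is a separated system with $\delta_j=\rho_j/(2D)$ and $\rho_j\in\cD\cup\{1\}$ such that
\[
\nu(A_j^+)\le8m(\rho_j),\qquad R\ge\rho_j/2\text{ on }A_j^+,\qquad\sum_j\delta_j\nu(A_j)\ge\frac{\Psi}{10D}.
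\]
If $\nu$ is supported on at most $T$ points, the same holds for some $D$ with $32\le D=O(\log T)$.
\end{lemma}

\begin{proof}
For each $\rho$, we use a random countable partition of the support of $\nu$ into parts of diameter at most $\rho/4$, in which each point is \emph{padded} with probability at least $1/2$. Padded means that all points of the support within distance $\rho/D$ lie in the same part. Every metric space with at most $T$ points has such partitions with $D=O(\log T)$~\cite{Bartal,MN}.

In $\RR^d$, use ball carving as in~\cite{CCGGP}. Take a Poisson process of centers in space and time, and assign each point to the earliest center within distance $\rho/8$. A point is padded if the earliest center within $\rho/8+\rho/D$ of it lies within $\rho/8-\rho/D$. This has probability $\big(\frac{1-8/D}{1+8/D}\big)^d\ge1-16d/D=\frac12$.

Next, observe that
\begin{equation}\label{eq:gap}
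R(x)=\rho\text{ and }R(y)\le\rho/4\quad\Longrightarrow\quad\|x-y\|>\rho/4.
\end{equation}
Otherwise $B(x,\rho/2)\supset B(y,\rho/4)$ would have mass at least $m(\rho/4)\ge m(\rho/2)$.

Split the values $\rho=2^{-i}$ of $R$ by the parity of $i$, and keep a class that contributes at least $\Psi/2$. For each kept $\rho$, fix a partition in which padded points carry at least half the mass of $\{R=\rho\}$. For each part, let $A_j$ consist of its padded points with $R=\rho$, if there are any, and set $\rho_j=\rho$.

Padding and \eqref{eq:gap} give $\dist(A_i,A_j)\ge\delta_i+\delta_j$ for $i\ne j$, and \eqref{eq:gap} gives $R\ge\rho_j/2$ on $A_j^+$. For $x\in A_j$ we have $A_j^+\subset B(x,\rho_j/2)$, whose mass is below $m(\rho_j/2)\le8m(\rho_j)$. Finally $\sum_j\delta_j\nu(A_j)\ge\Psi/(8D)$, so a finite subfamily suffices.
\end{proof}

\subsection{Lower-Bound Lemmas}

Fix a separated system. For uniformly random signs $s=(s_j)$, give two of the labels the probabilities
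\[
\eta_1(x)=\tfrac12+\sum_js_j\big(\delta_j-\dist(x,A_j)\big)_+,\qquad\eta_2=1-\eta_1.
\]
These functions are $1$-Lipschitz, because the summands are $1$-Lipschitz and are nonzero on disjoint open sets. The next lemma is Assouad's argument~\cite{Tsybakov}.

\begin{lemma}\label{lem:assouad}
Fix a stream with $N_j$ points in $A_j$, and a clairvoyant learner that buys $n_j$ labels in $A_j^+$ in expectation under this prior. If $n_j\le1/(16\delta_j^2)$, then its expected excess error on the points in $A_j$ is at least $\delta_jN_j/4$.
\end{lemma}

\begin{proof}
Flipping $s_j$ changes only the laws of labels in $A_j^+$, each by a Kullback--Leibler divergence of at most $16\delta_j^2$. Let $V_s$ be the total variation distance between the laws of the transcript under $s$ and under $s$ with $s_j$ flipped. The chain rule and Pinsker's inequality give $\E V_s^2\le8\delta_j^2n_j\le\frac12$, so $\E V_s\le\frac34$. At each point of $A_j$, the learner therefore misses the Bayes label with probability at least $(1-\E V_s)/2\ge\frac18$. A miss costs at least $2\delta_j$.
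\end{proof}

For blind learners, we reveal the stream but charge prices that depend on location. This is an information relaxation in the spirit of~\cite{BSS}.

\begin{lemma}\label{lem:blind}
Let $X_t\sim\mu_t$, $t\in I$, be independent, and let $\nu=\sum_{t\in I}\mu_t$. Suppose that numbers $\pi_j$ satisfy $\sum_j\pi_j\mu_t(A_j^+)\le c$ for all $t\in I$, and that $M_j:=\pi_j/(4\delta_j^3)\ge1$. Then
\[
\BLIND(I)\ge\frac18\sum_j\delta_j\min\{\nu(A_j),M_j\}.
\]
\end{lemma}

\begin{proof}
When epoch $t$ is opened, $X_t$ has law $\mu_t$ given the history. So the expected cost does not increase if we charge $\pi_j$ for each sample in $A_j^+$ and nothing for other samples. Conditionally on the stream, a blind learner is a particular clairvoyant learner. For each $j$, either Lemma~\ref{lem:assouad} applies or $\pi_jn_j\ge\delta_jM_j/4$. The conditional cost is thus at least $\frac14\sum_j\delta_j\min\{N_j,M_j\}$.

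It remains to show $\E\min\{N,M\}\ge\frac12\min\{\E N,M\}$ for a sum $N$ of independent Bernoulli variables and $M\ge1$. By thinning, we may assume $\E N\le M$. Then $\E N^2\le2M\,\E N$, and the claim follows from $\min\{N,M\}\ge N-N^2/(4M)$.
\end{proof}

\subsection{Supporting Proofs}

We start with three facts about Algorithm~\ref{alg} that hold for arbitrary forecasts. Let $S$ be the final sample set and $h=h_S$, so that $h\le h_t$ for all $t$.

\emph{Cost.} Condition on everything except the labels. If $h(x)<1$, then $\hat\eta(x)$ is an average of at least $h(x)^{-2}$ independent indicator vectors. Its bias is at most $h(x)$ in each coordinate, and its expected Euclidean distance from its mean is at most $h(x)$. The excess error at $x$ is at most $2\|\hat\eta(x)-\eta(x)\|_\infty$, so its expectation is at most $4h(x)$ for every $\eta$. This bound is trivial if $h(x)=1$. Since $\E[h_t(X_t)\mid\cF_t]=a_t$ and $cp_t\le a_t$,
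\begin{equation}\label{eq:alg}
\ALG\le5\,\E\sum_ta_t .
\end{equation}

\emph{Saturation.} For $\rho\in\cD$ and any set $A$ of diameter at most $\rho$,
\begin{equation}\label{eq:sat}
\#\{\text{collected }t:\ X_t\in A,\ h_t(X_t)>\rho\}\le\rho^{-2}.
\end{equation}
Indeed, once $\rho^{-2}$ samples in $A$ have been collected, $h_t\le\rho$ on $A$.

\emph{The part of the radius that is paid for.} Put $g_t=h_t(X_t)$ if $a_t\ge c$, and $g_t=\min\{h_t(X_t),a_t\}$ otherwise. Condition on the stream and the side information. Then $g_t$ is determined by the coins before epoch $t$, and $g_t>\rho$ implies $p_t\ge\min\{1,\rho/c\}$. By \eqref{eq:sat}, for a ball $A$ of radius $\rho/2$, the expected number of epochs with $X_t\in A$ and $g_t>\rho$ is at most $\rho^{-2}/\min\{1,\rho/c\}=m_*(\rho)$. Lemma~\ref{lem:charge} with $b=1$ gives
\begin{equation}\label{eq:paid}
\E\sum_tg_t\le5\,\E\,\Phi(X).
\end{equation}

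\begin{proof}[Proof of Theorem~\ref{thm:opt}]
A clairvoyant learner can run Algorithm~\ref{alg} with $\mu_t=\delta_{x_t}$. Then $g_t=a_t$, and \eqref{eq:alg} and \eqref{eq:paid} give the upper bound.

For the lower bound, apply Lemma~\ref{lem:sep} to $\sum_t\delta_{x_t}$ and $m_*$, with the smaller of the two values of $D$. We show that each $j$ accounts for a cost of at least $\delta_jN_j/4$. If $n_j\le1/(16\delta_j^2)$, this is Lemma~\ref{lem:assouad}. Otherwise
\[
8m_*(\rho_j)\ge n_j>\frac{D^2}{4\rho_j^2}>\frac{8}{\rho_j^{2}},
\]
which forces $m_*(\rho_j)=c\rho_j^{-3}$. Then $N_j\le8c\rho_j^{-3}\le c/(4\delta_j^3)$, so $cn_j\ge\delta_jN_j/4$. Summing over $j$ gives $\OPT(x)\ge\Phi(x)/(40D)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\varepsilon$ be the largest power of two with $\varepsilon\le1/(64\kappa)$. Call epoch $t$ \emph{bad} if $a_t<c$ and $\mu_t\{h_t\le\varepsilon a_t\}\ge3/4$, and \emph{good} otherwise. This is determined by $\cF_t$. At a good epoch $\E[g_t\mid\cF_t]\ge\varepsilon a_t/4$, so \eqref{eq:paid} gives
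\begin{equation}\label{eq:good}
\E\sum_{t\text{ good}}a_t\le\frac{20}{\varepsilon}\,\E\,\Phi(X).
\end{equation}
We will show that bad epochs produce at most half of the samples in expectation. The idea is that a bad forecast has a bulk that is already densely sampled, and those samples can pay for covering its tail.

\emph{Step 1: a bad sample makes progress in expectation.} Let $\alpha_t$ be the power of two with $\alpha_t/2<a_t\le\alpha_t$. Put $\gamma_t=\gamma_{\mu_t,\,2\varepsilon\alpha_t}$ and
\[
W_t=\frac{h_t(X_t)}{\alpha_t}\,\one\Big\{h_t(X_t)\ge\frac{\alpha_t}8\max\{1,\gamma_t(X_t)\}\Big\}.
\]
Since $W_t\ge h_t(X_t)/\alpha_t-(1+\gamma_t(X_t))/8$, we have $\E[W_t\mid\cF_t]\ge\frac14$. Let $S_{\rm bad}$ be the set of collected bad epochs. The coin at epoch $t$ is independent of $X_t$ given $\cF_t$, so
\begin{equation}\label{eq:progress}
\E\sum_{t\in S_{\rm bad}}W_t\ge\tfrac14\,\E|S_{\rm bad}|.
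\end{equation}

\emph{Step 2: the total progress is small on every run.} Apply Lemma~\ref{lem:net} to the counting measure of $S$ and the threshold $\rho^{-2}$, for which $R=h$. This gives a set $Z$ with $\sum_{z\in Z}h(z)^{-2}\le|S|$. Fix a power of two $\alpha\le1$ and put $Z_\alpha=\{z\in Z:h(z)\le\varepsilon\alpha\}$. For a bad epoch $t$ with $\alpha_t=\alpha$,
\[
\{h_t\le\varepsilon a_t\}\subset\{h\le\varepsilon\alpha\}\subset Z_\alpha+2\varepsilon\alpha B,
\]
and hence $\mu_t(Z_\alpha+2\varepsilon\alpha B)\ge3/4$.

If such an epoch has $W_t>0$, then $h_t(X_t)=L\alpha/8$ for some $L\in\{1,2,4,\dots\}$, and we have $W_t=L/8$ and $\gamma_t(X_t)\le L$. Fix $L$ and put $\rho=L\alpha/16<h_t(X_t)$. By regularity, all these points $X_t$ lie in at most $\kappa^2\sqrt L\,|Z_\alpha|$ sets of diameter at most $2\kappa L\varepsilon\alpha\le\rho$. By \eqref{eq:sat}, at most $\rho^{-2}$ of them are collected in each set. Therefore
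\[
\sum_{t\in S_{\rm bad}:\,\alpha_t=\alpha}W_t\le\sum_{L=1,2,4,\dots}\frac L8\cdot\kappa^2\sqrt L\,|Z_\alpha|\cdot\frac{256}{L^2\alpha^2}\le110\,\kappa^2\frac{|Z_\alpha|}{\alpha^2}.
\]
The sum over $\alpha$ is geometric:
\[
\sum_\alpha\frac{|Z_\alpha|}{\alpha^2}=\sum_{z\in Z}\ \sum_{\alpha\ge h(z)/\varepsilon}\alpha^{-2}\le\frac43\varepsilon^2\sum_{z\in Z}h(z)^{-2}\le\frac43\varepsilon^2|S|.
\]
Thus $\sum_{t\in S_{\rm bad}}W_t\le147\kappa^2\varepsilon^2|S|\le|S|/8$. Although $Z$ depends on the whole run, it is used only in this deterministic inequality.

\emph{Step 3: conclusion.} Step 2 and \eqref{eq:progress} give $\E|S_{\rm bad}|\le\frac12\E|S|$, that is, $\E\sum_{t\text{ bad}}p_t\le\E\sum_{t\text{ good}}p_t$. We have $a_t=cp_t$ at bad epochs and $cp_t\le a_t$ always. Hence $\E\sum_{t\text{ bad}}a_t\le\E\sum_{t\text{ good}}a_t$. Now \eqref{eq:alg} and \eqref{eq:good} give $\ALG\le(200/\varepsilon)\,\E\,\Phi(X)$, and Theorem~\ref{thm:opt} completes the proof.
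\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:regular}]
\emph{A criterion for (a) and (b).} Let $\beta\ge1$. Suppose that for each $r$, every $\mu\in\cM$ has a center $x_\mu$, a symmetric convex body $K_\mu\supset rB$ and a number $N_\mu$ such that:
\begin{enumerate}
\item[(1)] $\int\|x-x_\mu\|_{K_\mu}\,d\mu(x)\le1$, where $\|\cdot\|_K$ is the norm with unit ball $K$;
\item[(2)] $\mu(B(x,r))\le1/N_\mu$ for all $x$;
\item[(3)] $K_\mu$ is covered by at most $N_\mu$ balls of radius $\beta r$;
\item[(4)] the bodies $K_\mu$ are totally ordered by inclusion.
\end{enumerate}
We claim that $\cM$ is $22\beta$-regular, with $\gamma_{\mu,r}(x)=\|x-x_\mu\|_{K_\mu}$.

Let $\mu\in\cM'$. By (1), $\mu(x_\mu+4K_\mu)\ge3/4$, so $(Z+rB)\cap(x_\mu+4K_\mu)$ has mass at least $1/2$. By (2), the \emph{core} $x_\mu+5K_\mu$ contains at least $N_\mu/2$ points of $Z$. As in Vitali's covering lemma, scan $\cM'$ in decreasing order of $K_\mu$, and select each law whose core is disjoint from the cores already selected. The selected laws satisfy $\sum N_\mu\le2|Z|$.

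The core of any $\mu\in\cM'$ meets the core of a selected $\mu'$ with $K_\mu\subset K_{\mu'}$. Hence $x_\mu+LK_\mu\subset x_{\mu'}+11LK_{\mu'}$. By (3), the union of these sets is covered by $2|Z|$ balls of radius $11L\beta r$. This proves the claim.

\emph{Part (a).} By scaling, take $r=1$. Let $x_\mu$ be the mean, and let $\lambda_i$ be the eigenvalues of $\Sigma$. Put $k=0$ if $\sum_i\lambda_i\le225$, and otherwise define $k>0$ by $\sum_i\lambda_i/(225+k\lambda_i)=1$. With $u_i=k\lambda_i/225$, we have $\sum_iu_i/(1+u_i)=k$ in both cases. Set
\[
K_\mu=(225I+k\Sigma)^{1/2}B,\qquad N_\mu=9^k\prod_i(1+u_i)^{1/2}.
\]
Property (1) holds because $\E\|X-x_\mu\|_{K_\mu}^2=\sum_i\lambda_i/(225+k\lambda_i)\le1$. If $\Sigma$ increases, so do its ordered eigenvalues and hence $k$. This gives (4).

For (2), convexity gives $225^v\le1+224v$ for $v\in[0,1]$. Taking $v=u_i/(1+u_i)$ yields $1+225u_i\ge(1+u_i)\,225^{u_i/(1+u_i)}$. Since $\sqrt e/15<1/9$,
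\[
\mu(B(x,1))\le e^{k/2}\,\E e^{-k\|X-x\|^2/2}\le e^{k/2}\prod_i(1+225u_i)^{-1/2}\le\Big(\frac{\sqrt e}{15}\Big)^k\prod_i(1+u_i)^{-1/2}\le\frac1{N_\mu}.
\]

For (3), the ellipsoid $K_\mu/15$ has semi-axes $\sqrt{1+u_i}$. The number $n$ of indices with $u_i>1$ is at most $2k$. The projection $E$ of the ellipsoid onto these axes contains the unit ball $B_n$ of $\RR^n$. So $E$ has a $1$-net of size at most $\vol(\frac32E)/\vol(\frac12B_n)\le N_\mu$ (a single point if $n=0$). The remaining coordinates have norm at most $\sqrt2$. Thus $N_\mu$ balls of radius $2$ cover $K_\mu/15$, and we may take $\beta=30$.

\emph{Part (b).} Let $x_\mu$ and $s$ be as in the hypothesis, and put $s'=\max\{s,\tau r\}$, $K_\mu=s'B$ and $N_\mu=(s'/(\tau r))^d$. Properties (1) and (4) are clear. Property (2) holds because $\mu(B(x,r))\le\min\{1,(\tau r/s)^d\}$. For (3), take $\beta=3\tau$. One ball suffices if $s'\le3\tau r$, and otherwise $(1+2s'/(3\tau r))^d\le N_\mu$ balls suffice.

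\emph{Part (c).} Here $C$ denotes constants depending on $d$, $p$ and the operator norm. For $x$ in the support of $\mu=\cN(x_\mu,\Sigma)$, write $x=x_\mu+\Sigma^{1/2}v$ with $\|v\|$ minimal, and put $s=(1+\|v\|^2)^{1/2}$. Define
\[
\gamma_{\mu,r}(x)=s^{2dp}\big/\,\E(1+\|G\|^2)^{dp},\qquad G\sim\cN(0,I),
\]
and set $\gamma_{\mu,r}=\infty$ off the support. Then $\int\gamma_{\mu,r}\,d\mu\le1$.

Minimizing the ratio of densities shows that $\cN(v,s^2I)\ge e^{-1/2}s^{-d}\,\cN(0,I)$ as measures. Hence $\cN(x,s^2\Sigma)\ge e^{-1/2}s^{-d}\mu$. If $\mu(Z+rB)\ge3/4$, it follows that the maximal function of $\one_{Z+2rB}$ is at least $s^{-d}/3$ on $B(x,r)$. If also $\gamma_{\mu,r}(x)\le L$, then $s^{dp}\le C\sqrt L$.

By Chebyshev's inequality and the $L^p$ bound, the $r$-neighborhood of $\bigcup_{\mu\in\cM'}\{\gamma_{\mu,r}\le L\}$ has volume at most $C\sqrt L\,|Z|r^d$. A maximal $2r$-separated subset of the union therefore has at most $C\sqrt L\,|Z|$ points. The balls of radius $2r$ around them give the required cover.

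For diagonal covariances, the maximal operator is dominated by the composition of $d$ one-dimensional Hardy--Littlewood maximal operators, as in~\cite{JMZ}. It is thus bounded on $L^2$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
In (i) the covariances are totally ordered. In (ii), suppose that the last collected sample, or $X_0$ if there is none, is $n$ epochs old. The decisions made since then are independent of the later innovations. So $\mu_t$ is Gaussian with covariance $\sum_{j=0}^{n-1}A^jQ(A^j)^\top$, and these matrices increase with $n$. In both cases, apply Theorems~\ref{thm:main} and~\ref{thm:regular}(a).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:universal}]
We use an analogue of the core decomposition of a graph~\cite{Seidman}. For $\alpha\in\cD\cup\{1\}$ and a set $I$ of epochs, put
\[
\nu_I=\sum_{t\in I}\mu_t,\qquad m_\alpha(\rho)=\frac{c}{\alpha\rho^2},\qquad H_{I,\alpha}=R_{\nu_I,m_\alpha}.
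\]
Call $I$ \emph{$\alpha$-stable} if $\int H_{I,\alpha}\,d\mu_t\le\alpha$ for all $t\in I$. The function $H_{I,\alpha}$ is nonincreasing in $I$ and in $\alpha$. So there is a largest $\alpha$-stable set $I_\alpha$, and $I_{\alpha/2}\subset I_\alpha$. The set $I_1$ contains all epochs, and $I_\alpha=\emptyset$ for $\alpha<T^{-1/2}$ because $H_{I,\alpha}\ge T^{-1/2}$. Write $\Psi_\alpha=\Psi(\nu_{I_\alpha},m_\alpha)$.

\emph{Step 1: $\alpha|I_\alpha\setminus I_{\alpha/2}|\le10\Psi_\alpha$.} Start from $I=I_\alpha$. While some $t\in I$ has $\int H_{I,\alpha/2}\,d\mu_t>\alpha/2$, set $g'_t=H_{I,\alpha/2}(X_t)$ and remove $t$. The final set is $\alpha/2$-stable, so all of $I_\alpha\setminus I_{\alpha/2}$ is removed.

Given a ball $A$ of radius $\rho/2$, consider the first removal at which $H_{I,\alpha/2}>\rho$ somewhere on $A$. At that moment $\nu_I(A)<2m_\alpha(\rho)$, and $I$ contains every epoch removed from then on. Hence $\sum_t\Pr\{X_t\in A,\ g'_t>\rho\}\le2m_\alpha(\rho)$. Lemma~\ref{lem:charge} gives $\E\sum_tg'_t\le5\Psi_\alpha$, and each $\E g'_t$ exceeds $\alpha/2$.

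\emph{Step 2: $\ALG\le75\sum_\alpha\Psi_\alpha$.} For $t\in I_\alpha$, put $g''_t=h_t(X_t)\one\{a_t>\alpha\}$. When $g''_t>0$, the sample is collected with probability at least $\alpha/c$. By \eqref{eq:sat}, Lemma~\ref{lem:charge} applies to $\nu_{I_\alpha}$ and $m_\alpha$ with $b=1$. Thus $\E\sum_{t\in I_\alpha}a_t\one\{a_t>\alpha\}\le5\Psi_\alpha$. With Step 1, this gives $\E\sum_{t\in I_\alpha\setminus I_{\alpha/2}}a_t\le15\Psi_\alpha$. Sum over $\alpha$ and use \eqref{eq:alg}.

\emph{Step 3: $\Psi_\alpha\le O(d)\,\BLIND(I_\alpha)$.} Apply Lemma~\ref{lem:sep} to $\nu_{I_\alpha}$ and $m_\alpha$ with $D=32d$, and put $\pi_j=c\rho_j/(2\alpha)$. For $t\in I_\alpha$, stability gives
\[
\sum_j\pi_j\mu_t(A_j^+)\le\frac c\alpha\int H_{I_\alpha,\alpha}\,d\mu_t\le c.
\]
Also $M_j=D^3m_\alpha(\rho_j)\ge\max\{1,\nu_{I_\alpha}(A_j)\}$. Lemma~\ref{lem:blind} yields $\BLIND(I_\alpha)\ge\Psi_\alpha/(80D)$. Only $O(\log T)$ of the sets $I_\alpha$ are nonempty, so the first claim follows.

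For the second claim, let $x_I$ be a substream of $x$, and let $R'$ be the radius function defining $\Phi(x_I)$. A ball of radius $\rho/2$ contains fewer than $m_*(\rho)$ points of $x_I$ with $R'>\rho$. Lemma~\ref{lem:charge} therefore gives $\Phi(x_I)\le5\Phi(x)$. By Theorem~\ref{thm:opt}, $\OPT(x_I)\le O(d)\,\OPT(x)$. Hence $\BLIND(I)\le O(\Pi d)\,\E\,\OPT(X)$ for every $I$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:baselines}]
Let $T=k^{12}$. The stream stays at each site $j=1,\dots,k^6$ for $k^3$ consecutive epochs, and equals $0$ at all other epochs. A value taken $N$ times contributes at most $2N^{2/3}$ to $\Phi$. So $\Phi\le4k^8$, and $\ALG\le25\Phi$ under exact forecasts. We use the separated system $A_j=\{j\}$, $\delta_j=1/4$. By Lemma~\ref{lem:assouad}, a rule that takes at most one sample per site in expectation has worst-case excess error at least $k^9/16$.

(a) This applies to uniform sampling at a rate of at most $k^{-3}$. A higher rate collects more than $k^9$ samples in expectation. The rule of~\cite{Chiu} collects a sample only if no earlier sample within a given radius represents fewer than $w$ epochs, where $w$ is the weight bound. If $w\ge k^3$, it collects at most one sample per site. If $w<k^3$, it collects at least $T/w>k^9$ samples.

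(b) Draw the samples independently from the empirical law of the stream above. By Jensen's inequality, $\E\,\Phi\le4k^8$. Lemma~\ref{lem:blind} with $\pi_j=k^3$ gives $\BLIND\ge k^9/32$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:besicovitch}]
Let $u$ be a large integer, and put $\theta=e^{-u^2/2}$, $k=\lceil\theta^{-17/4}\rceil$, $n=2^k$ and $w_j=-u+2uj/k$. We use the lines of the Besicovitch--Schoenberg construction (see~\cite{Keich}):
\[
f_\omega(w)=\sum_{j=1}^k\omega_j2^{-j}(w-w_j),\qquad\omega\in\{0,1\}^k.
\]
Their slopes lie in $[0,1]$. For each $\omega$, the stream contains $\lceil n^4\theta^{-2}\rceil$ independent copies of $(G,f_\omega(G))$ with $G\sim\cN(0,1)$. Thus $T=\Theta(n^5\theta^{-2})$ and $\log T=\Theta(k)$.

\emph{The blind cost.} Let $w\ge u+\frac12$, and suppose that $\omega$ and $\omega'$ first differ at index $j$. Then
\[
|f_\omega(w)-f_{\omega'}(w)|\ge\Big(2^{-j}-\sum_{l=j+1}^k2^{-l}\Big)(w-w_j)\ge\frac1{2n}.
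\]
For each $\omega$ and each $0\le l<n$, take the piece of line $\omega$ on which $|w-(u+1+l/n)|\le1/(4n)$. These $n^2$ pieces are at mutual distance at least $1/(3n)$, so they form a separated system with $\delta=1/(6n)$.

Their neighborhoods lie in the half-plane $w>u$, which has probability at most $\theta$ under every forecast. We may therefore use the prices $\pi=1/\theta$, for which $M=54n^3/\theta$. The expected number of samples in each piece is at least $n^3\theta^{-1}e^{-O(u)}$. Lemma~\ref{lem:blind} gives
\[
\BLIND\ge n^4\theta^{-1}e^{-O(u)}.
\]

\emph{The clairvoyant cost.} Let $R$ be the radius function defining $\Phi$. For $\rho'\ge\rho$ in $\cD$, a set of diameter at most $\rho$ contains fewer than $\rho'^{-3}$ samples with $R>\rho'$. Also $R\le\rho+\sum_{\rho'\ge\rho}\rho'\one\{R>\rho'\}$. So a region covered by $N$ such sets, with $T'$ samples in expectation, contributes at most
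\begin{equation}\label{eq:region}
\rho T'+2N\rho^{-2}
\end{equation}
to $\E\,\Phi$.

First consider $|w|\le u$. For $w\in[w_{j-1},w_j]$, the terms of $f_\omega$ with index $l\ge j$ have total absolute value at most $\sum_{l\ge j}2^{-l}(l-j+1)\,2u/k\le8u2^{-j}/k$. Over this interval, the lines therefore lie in $2^{j-1}$ parallelograms of width $2u/k$, vertical thickness $O(u2^{-j}/k)$ and slope at most $1$. For $\rho\le1/n$, we may thus take
\[
N=O\Big(\sum_{j=1}^k2^j\,\frac u{k\rho}\Big(\frac{u2^{-j}}{k\rho}+1\Big)\Big)=O\Big(\frac{u^2}{k\rho^2}\Big).
\]
With $\rho=\Theta(\theta^{5/4}/n)$, the bound \eqref{eq:region} is $O(u^2n^4\theta^{-3/4})$.

Next consider $i<|w|\le i+1$ for an integer $i\ge u$. Here $N=O(n/\rho)$, and the expected number of samples is $T_i\le2Te^{-i^2/2}$. If $T_i\ge n$, use \eqref{eq:region} with $\rho=\Theta((n/T_i)^{1/4})$, and otherwise use $R\le1$. In both cases the contribution is $O(T_i^{3/4}n^{1/4})$. The sum over $i$ is $O((T\theta)^{3/4}n^{1/4})=O(n^4\theta^{-3/4})$.

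By Theorem~\ref{thm:opt}, $\E\,\OPT=O(u^2n^4\theta^{-3/4})$. The ratio $\BLIND/\E\,\OPT$ is therefore at least $\theta^{-1/4}e^{-O(u)}=k^{1/17-o(1)}$, which exceeds $(\log T)^{1/18}$ for large $u$.
\end{proof}

\end{document}
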